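\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathcal K}

\begin{document}
\title{Single-input Lower Triangular Forms: Convergent Normal Forms, the Complete Formal Classification, and When It Is Analytic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Sun sorted single-input lower triangular forms into types by means of multi-indices. A type can contain infinitely many feedback classes, and this paper studies the classes themselves, locally at an equilibrium. Every analytic lower triangular form, of any type and dimension, is brought to an explicit convergent normal form. A further formal reduction gives a canonical form which, up to scaling of the coordinates, is a complete invariant of formal feedback equivalence. To each analytic normal form we attach a linear ordinary differential operator of order at most three. We prove that the analytic lower triangular forms in its formal class make up a single analytic class if and only if this operator is zero or Fuchsian. The condition holds for all analytic $p$-normal forms and fails for a polynomial system of dimension three. Finally, for a smooth system equivalent to a lower triangular form, the type is computed from any adapted frame, without the partial differential equations required by the earlier criterion.
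\end{abstract}

\section{Introduction}

Recursive feedback designs, such as backstepping and adding a power integrator \cite{LQ}, are made for systems with a lower triangular structure. A design for one system carries over to every system that is feedback equivalent to it. Two questions therefore arise: what are the feedback classes of lower triangular systems, and how can the class of a given system be recognized?

After a preliminary feedback, a lower triangular form with an equilibrium at the origin reads
\begin{equation}\label{tri}
\dot x_i=f_i(x_1,\dots,x_{i+1})\quad(1\le i\le n-1),\qquad \dot x_n=v,
\end{equation}
where $n\ge2$, $f_i(0)=0$ and $\partial f_i/\partial x_{i+1}\not\equiv0$. Consider the exponents of those Taylor monomials of $f_i$ that contain $x_{i+1}$. Let $\alpha^i$ be the lexicographically least of them, and let $\mathcal E_{i+1}(f_i)$ be the set of those that are minimal for the order
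\begin{equation}\label{order}
\beta\preceq\gamma\iff \beta_1+\dots+\beta_j\le\gamma_1+\dots+\gamma_j\ \text{ for all }j.
\end{equation}
Zhang and Sun \cite[Theorem 8]{ZS} proved that these data are invariant, which gives two notions of \emph{type}. They also characterized the systems equivalent to \emph{some} form of a prescribed type \cite[Theorems 10 and 11]{ZS}, using auxiliary vector fields that solve partial differential equations. The $p$-normal forms are the forms with $\alpha^i=p_ie_{i+1}$, where $e_j$ is the $j$th unit multi-index.

A type is far from determining the system: Example \ref{ex1} exhibits an arbitrary function of two variables as a modulus within one type. We pass from types to classes by the following results.
\begin{itemize}
\item Every analytic form has a convergent normal form whose shape is read from the $\alpha^i$ (Theorem \ref{T1}).
\item Removing at most one more ray of monomials and a bounded number of others gives a formal canonical form. Up to scaling it is a complete formal invariant, for every type (Theorem \ref{T2}).
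\item The formal class of an analytic form determines its analytic class exactly when a certain operator of order at most three is zero or Fuchsian (Theorem \ref{T3}). In particular, analytic $p$-normal forms are completely classified (Corollary \ref{C1}).
\item For smooth systems equivalent to \eqref{tri}, the partial differential equations in the type criterion of \cite{ZS} can be dispensed with (Theorem \ref{T4}).
\end{itemize}

Equivalence to some form \eqref{tri} was characterized by \v Celikovsk\'y and Nijmeijer \cite{CN}, and equivalence to some $p$-normal form by Cheng and Lin \cite{CL} and Respondek \cite{Re}. Jakubczyk and Respondek \cite{JR} studied the analytic classification of planar systems. Following the method of Kang and Krener, Tall and Respondek constructed canonical forms under formal feedback for single-input systems with controllable \cite{TR1} and uncontrollable \cite{TR2} linearization. Thus formal canonical forms as such are not new. Those given here stay lower triangular and have an explicit shape, and Theorem \ref{T3} says exactly when they decide analytic equivalence.

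Several tools are borrowed. Lemma \ref{div} is a nonlinear form of Grauert--Hironaka division, in the spirit of Levinson \cite{Le} and of Hauser and M\"uller \cite{HM}. Obtaining uniqueness by removing all removable leading terms is a standard device; see Baider \cite{Ba}. The list in Proposition \ref{Lie} reflects Lie's list of algebras of vector fields on a line. That irregular affine and projective structures have analytic invariants beyond the formal ones is known \cite{BCT,Kl}, and irregular equations cause a similar divergence in CR geometry \cite{KS}. We show that for lower triangular forms these structures are the only obstruction, and that they always obstruct.

Section II fixes the setting. Section III constructs the normal form, the canonical form and the operator. Section IV treats feedback equivalence, and Section V concludes.

\section{Problem Formulations}

Put $R_j=\R[[x_1,\dots,x_j]]$, $\partial_j=\partial/\partial x_j$ and $\mathcal V=R_2\times\dots\times R_n$. We often write $s$ for $x_1$, a prime for $d/ds$, and $\theta=s\,d/ds$. The field of formal Laurent series in $s$ is $\K$.

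A \emph{form} is an element $f=(f_1,\dots,f_{n-1})$ of $\mathcal V$ with $f_i(0)=0$ and $a_i:=\partial_{i+1}f_i\ne0$. It stands for system \eqref{tri}, and it is \emph{analytic} if it converges. The Taylor series of a smooth system \eqref{tri} is a form whenever all the $\alpha^i$ exist. Two forms are \emph{formally} or \emph{analytically equivalent} if they are related by a formal or analytic change of coordinates fixing the origin, together with an invertible affine feedback. Our problem is to describe these two relations.

\begin{definition}
A \emph{triangular change} is a map $V=(V_1,\dots,V_n)$ with $V_j\in R_j$, $V_j(0)=0$ and $\partial_jV_j(0)\ne0$. It is a \emph{scaling} if $V_j=d_jx_j$ for all $j$. It is \emph{unipotent} if for all $j$
\[
V_j-x_j\in J_j:=(x_1,\dots,x_{j-1},x_j^2)\subset R_j .
\]
For $f\in\mathcal V$, the element $g=V^*f$ is defined recursively by
\begin{equation}\label{pull}
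f_i(V_1,\dots,V_{i+1})=\sum_{k\le i}g_k\,\partial_kV_i,\qquad 1\le i\le n-1 .
\end{equation}
\end{definition}

The map $V^*$ is linear, and $(V\circ W)^*=W^*V^*$. Every triangular change is a scaling composed with a unipotent change. A scaling multiplies the coefficient of $x^\beta$ in $f_i$ by $d^\beta/d_i$.

Let $\mathfrak n$ be the space of vector fields $X=\sum X_j\partial_j$ with $X_j\in J_j$. It acts on $\mathcal V$ by the first $n-1$ components of the Lie bracket:
\begin{equation}\label{br}
[X,h]_i=X_{i+1}\partial_{i+1}h_i+\sum_{k\le i}(X_k\partial_kh_i-h_k\partial_kX_i).
\end{equation}

For a nonzero series $a$, let $\ell(a)$ be its lexicographically least exponent, so that $\ell(ab)=\ell(a)+\ell(b)$. The \emph{position} $(i,\beta)$ refers to the monomial $x^\beta$ in the $i$th component. Positions are well ordered, first by $i$ and then lexicographically by $\beta$. For $0\ne h\in\mathcal V$, let $\ell(h)$ be the least position with a nonzero coefficient; the term there is the \emph{least term} of $h$. For a form we put
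\[
\mu^i=\ell(a_i)=\alpha^i-e_{i+1},\qquad \bar\mu^i=(0,\mu^i_2,\dots,\mu^i_{i+1}),\qquad N_0=n+\sum_{i<n}\mu^i_1 .
\]
Part (i) of the next lemma and the invariance of $\mu^i$ appear in \cite{ZS} for smooth systems.

\begin{lemma}\label{basic}
(i) The equivalences between forms $f,g$ are the triangular changes with $g=V^*f$.

(ii) Triangular changes preserve $\ell(h)$ for $0\ne h\in\mathcal V$, and they preserve the $\mu^i$. Unipotent changes preserve least terms.

(iii) The unipotent changes are the maps $\exp X$ with $X\in\mathfrak n$. If $[X,f]=0$, then $(\exp X)^*f=f$. Otherwise $(\exp X)^*f-f$ and $[X,f]$ have the same least term.
\end{lemma}

\begin{proof}
(i) An invertible $V$ gives an equivalence exactly when $V_1,\dots,V_{n-1}\in R_{n-1}$ and $f_i\circ V=\sum_{k<n}g_k\partial_kV_i$ for $i<n$. Suppose $V_1,\dots,V_j\in R_j$, where $j<n$. For $i<j$, applying $\partial_{j+1}$ to this identity gives $\partial_{j+1}g_j\cdot\partial_jV_i=0$. Hence $V_1,\dots,V_{j-1}\in R_{j-1}$, and descending induction applies.

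(ii) Since $\ell(V_j)=e_j$, substitution of $V$ preserves least exponents. It also preserves their coefficients if $V$ is unipotent. If $h_i$ is the first nonzero component of $h$, the first nonzero component of $V^*h$ is $(h_i\circ V)/\partial_iV_i$. Moreover, \eqref{pull} gives $\partial_{i+1}g_i=(a_i\circ V)\,\partial_{i+1}V_{i+1}/\partial_iV_i$.

(iii) Give the variables weights $w_1>\dots>w_n>0$. Then $J_j$ consists of the series in $R_j$ all of whose terms have weight greater than $w_j$. So $\mathfrak n$ consists of the derivations that preserve every $R_j$ and raise weights. The unipotent changes are the automorphisms that preserve every $R_j$ and differ from the identity by a map raising weights. The exponential and logarithmic series are inverse bijections between these sets, and
\[
(\exp X)^*h=h+[X,h]+\tfrac12[X,[X,h]]+\cdots .
\]
By (ii) applied to $\exp tX$, the bracket $[X,h]$ vanishes at all positions up to and including $\ell(h)$. The assertion follows.
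\end{proof}

\section{Classifications of Lower Triangular Forms}

Subsection A normalizes the coordinates $x_2,\dots,x_n$. Subsection B uses the remaining freedom, a change of $x_1$ alone. Subsection C encodes the effect of that freedom in one differential operator.

\subsection{Convergent Normal Forms}

\begin{lemma}\label{div}
Give variables $z=(z_1,\dots,z_d)$ positive weights, write $w(\beta)$ for the weight of $z^\beta$, and give $t$ the weight $\rho>0$. Let $J\subset\R[[z]]$ be an ideal generated by monomials of weight greater than $\rho$. Let $H(z,t)$ be a series with
\[
\partial_tH=bz^\mu+\text{terms of weight greater than }w(\mu),\qquad b\ne0 .
\]
Then there is exactly one $\psi\in J$ such that no monomial of $H(z,\psi)$ lies in $z^\mu J$. If $H$ converges, so does $\psi$.
\end{lemma}

\begin{proof}
Write $H=H(z,0)+bz^\mu t+B(z,t)$. For some $\eta>0$, all terms of $\partial_tB$ have weight at least $w(\mu)+\eta$. Let $\Pi$ keep the terms lying in $z^\mu J$ and divide them by $-bz^\mu$. The required $\psi$ are the fixed points in $J$ of
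\[
A(\psi)=\Pi H(z,0)+\Pi B(z,\psi).
\]
This map raises the weighted order of differences by at least $\eta$, so it has exactly one fixed point.

If $H$ converges, use the Banach algebra norm $\|\sum c_\beta z^\beta\|=\sum|c_\beta|\varepsilon^{w(\beta)}$. On the ball $\|\psi\|\le\varepsilon^\rho$ we have $\|\partial_tB(z,\psi)\|=O(\varepsilon^{w(\mu)+\eta})$, while $\|\Pi\|\le|b|^{-1}\varepsilon^{-w(\mu)}$. Thus $A$ has Lipschitz constant $O(\varepsilon^\eta)$ there. Also $\|A(0)\|=o(\varepsilon^\rho)$, because $A(0)$ is a convergent element of $J$. For small $\varepsilon$, the map $A$ is therefore a contraction of this ball of $J$ into itself.
\end{proof}

\begin{definition}
Let $C$ be the set of positions $(i,\beta)$ with $x^\beta\in x^{\mu^i}J_{i+1}$. A form is \emph{normal} if it vanishes on $C$. That is, no multiple of $x^{\mu^i}$ other than $x^{\mu^i}$ and $x^{\alpha^i}$ occurs in $f_i$.
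\end{definition}

\begin{theorem}\label{T1}
For every form $f$ and every $\phi\in s+s^2R_1$, there is exactly one unipotent $V$ such that $V_1=\phi$ and $V^*f$ is normal. If $f$ and $\phi$ converge, so does $V$. In particular, every analytic form is analytically equivalent to an analytic normal form.
\end{theorem}

\begin{proof}
Suppose $V_1,\dots,V_i$ and the components $g_1,\dots,g_{i-1}$ of $V^*f$ have been determined. For $V_{i+1}=x_{i+1}+\psi$, equation \eqref{pull} says $g_i=H(x,\psi)$, where
\begin{equation}\label{H}
H(x,t)=\frac{f_i(V_1,\dots,V_i,x_{i+1}+t)-\sum_{k<i}g_k\partial_kV_i}{\partial_iV_i}.
\end{equation}
Give $x_k$ the weight $(|\mu^i|+2)^{i+1-k}$ and put $\rho=3/2$. Every exponent lexicographically greater than $\mu^i$ then has greater weight than $\mu^i$. In
\[
\partial_tH=a_i(V_1,\dots,V_i,x_{i+1}+t)/\partial_iV_i,
\]
the $k$th argument is $x_k$ plus heavier terms, and the denominator is $1$ plus heavier terms. Lemma \ref{div} with $J=J_{i+1}$ gives the unique admissible $\psi$, and also its convergence.
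\end{proof}

We denote this normal form by $f^\phi$. Uniqueness gives $(f^\phi)^\chi=f^{\phi\circ\chi}$. For the $p$-normal types, the normal forms are
\begin{equation}\label{pn}
f_i=c_ix_{i+1}^{p_i}+\sum_{j=0}^{p_i-2}\psi_{ij}(x_1,\dots,x_i)\,x_{i+1}^j,\qquad c_i\ne0,\quad \psi_{ij}(0)=0 .
\end{equation}

The key fact for what follows is that $f^\phi$ is a differential expression in $\phi$ when $\phi$ is close to the identity. Introduce variables $u_0,u_1,\dots$, and let $\mathfrak u$ be the ideal they generate. For a series $E$ involving finitely many of them and for $u\in sR_1$, let $E[u]$ be the result of substituting $u_j=\theta^ju$. The operator $\Theta=s\partial_1+\sum_j u_{j+1}\partial/\partial u_j$ satisfies $(\Theta E)[u]=s\partial_1(E[u])$.

\begin{proposition}\label{fam}
Let $f$ be normal and $N\ge N_0$. There are series $\Phi_i(x_1,\dots,x_{i+1},u_0,\dots,u_i)\in\mathfrak u$, convergent if $f$ is, such that no monomial of $\Phi_i$ is divisible by $x^{\bar\mu^i}$ and
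\[
f^{\,s+s^Nu}=f+\Phi[u]\qquad\text{for all }u\in sR_1 .
\]
\end{proposition}

\begin{proof}
Put $N_1=N$ and $N_{i+1}=N_i-1-\mu_1^i$, so that $N_n\ge1$. We repeat the preceding construction with the $u_j$ as independent variables, reading $\partial_1$ as $s^{-1}\Theta$. This operator maps $s^m\mathfrak u$ into $s^{m-1}\mathfrak u$.

Start with $V_1=s+s^Nu_0$. Suppose we have found $V_k\in x_k+s^{N_k}\mathfrak u$ for $k\le i$, involving only $x_1,\dots,x_k,u_0,\dots,u_{k-1}$, together with $g_1,\dots,g_{i-1}$. Then the series \eqref{H} involves no $u_j$ with $j>i$, and
\[
H(x,0)-f_i\in s^{N_i-1}\mathfrak u .
\]
Keep the previous weights, give each $u_j$ weight $1$, and apply Lemma \ref{div} with $J=s^{N_{i+1}}\mathfrak u$. Set
\[
V_{i+1}=x_{i+1}+\psi,\qquad g_i=H(x,\psi),\qquad \Phi_i=g_i-f_i .
\]

Since $\mu^i$ is lexicographically least, $s^{\mu^i_1}$ divides $a_i$, and hence divides $\partial_tH$. Therefore $H(x,\psi)-H(x,0)$ lies in $s^{\mu_1^i}J=s^{N_i-1}\mathfrak u$, and so does $\Phi_i$. By construction, $\Phi_i$ has no monomial in $x^{\mu^i}J=x^{\bar\mu^i}s^{N_i-1}\mathfrak u$. So it has no monomial divisible by $x^{\bar\mu^i}$.

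As $x^{\bar\mu^i}$ does not involve $s$, this property survives the substitution $u_j=\theta^ju$. Thus $f+\Phi[u]$ is normal. It is the transform of $f$ by the unipotent change $V[u]$, and the uniqueness in Theorem \ref{T1} finishes the proof.
\end{proof}

\subsection{Canonical Forms}

Let $f$ be normal and $\xi\in s^2R_1$. Apply Lemma \ref{div} successively to the expressions \eqref{br} with $h=f$, taking $X_{i+1}$ as the unknown. This gives a unique $X^\xi\in\mathfrak n$ with first component $\xi$ such that
\[
\delta\xi:=[X^\xi,f]\quad\text{vanishes on }C .
\]
The map $\delta$ is linear. Taking the terms linear in the $u_j$ in the proof of Proposition \ref{fam} gives
\begin{equation}\label{lin}
\big(\delta(s^Nu)\big)_i=\sum_{j\le i}\varrho_{ij}\,\theta^ju\quad(u\in sR_1),\qquad \varrho_{ij}=\frac{\partial\Phi_i}{\partial u_j}(x,0).
\end{equation}
If $f_1$ is as in \eqref{pn}, direct substitution shows that for every $\xi\in s^2R_1$
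\begin{equation}\label{first}
X^\xi_2=\frac{\xi'x_2}{p_1},\qquad(\delta\xi)_1=\sum_{j\le p_1-2}\Big(\psi_{1j}'\,\xi-\big(1-\tfrac j{p_1}\big)\psi_{1j}\,\xi'\Big)x_2^j .
\end{equation}

\begin{definition}
For a form $f$, put $\Lambda(f)=\{\ell([X,f]):X\in\mathfrak n,\ [X,f]\ne0\}$. The form is \emph{canonical} if it vanishes on $\Lambda(f)$.
\end{definition}

Triangular changes preserve $\mathfrak n$ and satisfy $V^*[X,f]=[V^*X,V^*f]$. By Lemma \ref{basic}(ii), equivalent forms have the same $\Lambda$.

\begin{theorem}\label{T2}
Let $f$ be a form of any type.

(i) The set $\Lambda(f)$ consists of $C$, at most one ray
\[
\{(i,\sigma+me_1):m\ge1,\ P(m)\ne0\},
\]
where $P$ is a nonzero polynomial of degree at most $n-1$, and at most $N_0+n-2$ further positions.

(ii) Exactly one canonical form is obtained from $f$ by unipotent changes.

(iii) Two forms are formally equivalent if and only if their canonical forms differ by a scaling.
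\end{theorem}

\begin{proof}
By Theorem \ref{T1} we may take $f$ normal. Put $N=N_0$.

(i) Let $0\ne Y\in\mathfrak n$ have $Y_1=0$, and let $Y_{i+1}$ be its first nonzero component. The first nonzero component of $[Y,f]$ is $a_iY_{i+1}$. Hence
\begin{equation}\label{inC}
\ell([Y,f])\in C,
\end{equation}
and every position of $C$ arises in this way. This observation does not use normality.

Every $[X,f]$ is a sum $\delta X_1+[Y,f]$ with $Y_1=0$. By \eqref{inC}, the two summands cannot have the same least position. Therefore $\Lambda(f)\setminus C$ is the set of least positions of the nonzero $\delta\xi$. If all $\varrho_{ij}$ vanish, then $\delta$ has rank at most $N-1$, and (i) follows.

Otherwise take the first $i$ for which some $\varrho_{ij}\ne0$. Let $\sigma$ be the least exponent occurring in $\varrho_{i0},\dots,\varrho_{ii}$, and let $P(m)$ be the coefficient of $x^\sigma$ in $\sum_j\varrho_{ij}m^j$. If $u$ has order $m\ge1$ and $P(m)\ne0$, then \eqref{lin} gives
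\[
\ell\big(\delta(s^Nu)\big)=(i,\sigma+me_1).
\]
Let $U$ consist of the series $s^Nu$ in which $u$ contains only powers $s^m$ with $m\ge1$ and $P(m)\ne0$. Its codimension in $s^2R_1$ is at most $(N-1)+(n-1)$. Elements of the image of $\delta$ with distinct least positions off the ray are linearly independent modulo $\delta U$. This proves (i).

(ii) If two distinct canonical forms were related by a unipotent change, the least position of their difference would lie in $\Lambda(f)$, by Lemma \ref{basic}(iii). Both vanish there, so this is impossible.

For existence, we remove the positions $\lambda\in\Lambda(f)\setminus C$ in increasing order. Let $g=W^*f$ be the current normal form, and suppose its coefficient at $\lambda$ is nonzero. Choose $X\in\mathfrak n$ with $\ell([X,g])=\lambda$. If $\lambda=(i,\sigma+me_1)$ is on the ray, take $X=W^*X^\xi$ with $\xi=s^{N+m}$, so that $X_1$ has order $N+m$. After $X$ is multiplied by a suitable constant, $\tilde g=(\exp X)^*g$ agrees with $g$ before $\lambda$ and vanishes at $\lambda$.

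Restore normality by Theorem \ref{T1} with $\phi=s$. This gives $\hat g=(\exp Y)^*\tilde g$ with $Y_1=0$. If $Y\ne0$, then $\kappa=\ell(\hat g-\tilde g)$ lies in $C$, by \eqref{inC}. Both $g$ and $\hat g$ vanish at $\kappa$, so $\tilde g-g$ does not. Hence $\kappa>\lambda$. Thus $\hat g$ is normal, agrees with $g$ before $\lambda$, and vanishes at $\lambda$.

By (i), either the process is finite, or $\Lambda(f)\setminus C$ is an increasing sequence followed by finitely many positions. In the second case the sequence of steps produces forms $f^{\phi_k}$. The orders of the components $X_1$ tend to infinity, so $\phi_k$ converges $s$-adically to some $\phi$. Proposition \ref{fam}, applied to $f^\phi$, shows that $f^{\phi_k}=(f^\phi)^{\phi^{-1}\circ\phi_k}$ tends to $f^\phi$ coefficientwise. So $f^\phi$ vanishes on the whole sequence, and finitely many further steps finish the construction.

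(iii) Scalings preserve canonical forms, and every triangular change is a scaling composed with a unipotent change. Now apply (ii).
\end{proof}

\begin{example}\label{ex1}
For any series $h(x_1,x_3)$ with $h(0)=0$, consider
\[
\dot x_1=x_2^3+x_1x_2,\qquad \dot x_2=x_3,\qquad\dot x_3=x_2x_4+h(x_1,x_3),\qquad\dot x_4=v .
\]
All these forms are normal, and they have the same types in both senses of \cite{ZS}. The triangular system obtained in \cite[Example 6]{ZS} becomes the case $h=x_1+x_3$ when $x_3+x_2$ and $x_4+x_1$ are taken as its last two coordinates.

By \eqref{first}, $(\delta\xi)_1=(\xi-\frac23s\xi')x_2$. So $\Lambda\setminus C$ consists of the monomials $x_1^mx_2$, $m\ge2$, of the first equation, and all these forms are canonical. A scaling between two of them satisfies $d_2^3=d_1$, $d_2=1$, $d_3=d_2$ and $d_2d_4=d_3$, so it is the identity. Different series $h$ therefore give inequivalent systems.
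\end{example}

\subsection{The Characteristic Operator}

Let $f$ be normal. Substitute $u=s^{-N}\xi$ in \eqref{lin} and expand in $x_2,\dots,x_n$. For $\xi\in s^{N+1}R_1$ we obtain
\begin{equation}\label{Lig}
(\delta\xi)_i=\sum_{\gamma:\,\gamma_1=0}x^\gamma\,L^f_{i,\gamma}\xi ,
\end{equation}
where $L^f_{i,\gamma}\in\K[d/ds]$ has order at most $i$ and does not depend on $N$. By Euclidean division, every left ideal of $\K[d/ds]$ is principal.

\begin{definition}
The \emph{characteristic operator} $L_f$ is the monic generator of the left ideal generated by all $L^f_{i,\gamma}$, with $L_f=0$ if they all vanish. A monic operator $\xi^{(r)}+c_1\xi^{(r-1)}+\dots+c_r\xi$ is \emph{Fuchsian} if $s^jc_j\in R_1$ for all $j$. This includes the operator $1$.
\end{definition}

If $f$ is analytic, the division can be carried out over convergent Laurent series, so $L_f$ has convergent coefficients.

\begin{proposition}\label{Lie}
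Either $L_f=0$, or $L_f=1$, or $L_f\xi$ is one of
\[
\xi'+\Sigma\xi,\qquad(\xi'+\Sigma\xi)',\qquad \xi'''+2\Sigma\xi'+\Sigma'\xi
\]
for some $\Sigma=\Sigma_f\in\K$. Put $\nu=1$ for the first two of these expressions and $\nu=2$ for the third. If $g=V^*f$ is also normal and $\phi=V_1$, then $L_g$ falls under the same one of the five cases. In the last three cases $\Sigma_g=\phi^*\Sigma_f$, where
\begin{equation}\label{law}
\phi^*\Sigma=\begin{cases}\Sigma(\phi)\phi'+\phi''/\phi',&\nu=1,\\ \Sigma(\phi)\phi'^2+\phi'''/\phi'-\frac32(\phi''/\phi')^2,&\nu=2.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathbb F$ be any differential field extension of $\K$, and put $\mathcal R_j=\mathbb F\otimes_\K R_j[1/s]$. We first show that for $\xi\in\mathbb F$
\begin{equation}\label{sym}
L_f\xi=0\iff [X,f]=0\text{ for some $X$ with $X_1=\xi$ and all }X_j\in\mathcal R_j .
\end{equation}
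The linear terms in the proof of Proposition \ref{fam} express $X^\xi_j$ and $(\delta\xi)_i$ as finite combinations of $\xi,\xi',\dots$, with coefficients in $R_j[1/s]$ and $R_{i+1}[1/s]$ respectively. The identity $[X^\xi,f]=\delta\xi$ holds there with $\xi,\xi',\dots$ as indeterminates. It therefore holds for $\xi\in\mathbb F$. The coefficients in $(\delta\xi)_i$ span a finite-dimensional $\K$-space, whose elements are separated by their coefficients at the $x^\gamma$. Hence $\delta\xi=0$ is equivalent to $L_f\xi=0$. This proves the forward implication.

Conversely, given $X$, put $Y=X^\xi-X$. Then $Y_1=0$ and $[Y,f]=\delta\xi$. If $Y_1=\dots=Y_i=0$, we get $a_iY_{i+1}=(\delta\xi)_i$. In $R_{i+1}[1/s]$, multiplication by $a_i$ is injective. Its image meets the $\K$-space of series without monomials divisible by $x^{\bar\mu^i}$ only in zero, as least exponents show. Both facts survive extension of scalars. So $Y_{i+1}=0$ and $(\delta\xi)_i=0$, and induction proves \eqref{sym}.

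By \eqref{sym} and the Jacobi identity, if $\xi$ and $\eta$ solve $L_f$, so does $\xi\eta'-\xi'\eta$. Let $L_f$ have order $r\ge2$ and coefficients $c_j$. Take solutions whose derivatives of order less than $r$ are algebraically independent over $\K$, and write $\langle a,b\rangle=\xi^{(a)}\eta^{(b)}-\xi^{(b)}\eta^{(a)}$. The $\langle a,b\rangle$ with $a<b<r$ are linearly independent over $\K$. Reducing $L_f\langle0,1\rangle$ to them gives
\[
\begin{aligned}
r=2:&\quad(c_2-c_1')\langle0,1\rangle,\\
r=3:&\quad-c_1\langle1,2\rangle-c_1'\langle0,2\rangle+(2c_3-c_2')\langle0,1\rangle .
\end{aligned}
\]
For $r\ge4$, the term $\langle2,r-1\rangle$ arises only from $\langle0,1\rangle^{(r)}=\sum_k\binom rk\langle k,r+1-k\rangle$, and its coefficient is $\binom r2-r\ne0$. Since $L_f\langle0,1\rangle=0$, the list follows.

Finally, a triangular change is another choice of coordinates in the same rings $R_1\subset\dots\subset R_n$. The right side of \eqref{sym} is a condition on the vector field $\xi\,d/ds$ that does not depend on this choice. A monic or zero operator is determined by its solutions in extension fields. So $L_g$ is obtained by rewriting the equation $L_f\xi=0$ for this vector field in the new coordinate. The chain rule then gives \eqref{law}.
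\end{proof}

In the last three cases, $L_f$ is Fuchsian exactly when $\Sigma_f$ has a pole of order at most $\nu$. By Proposition \ref{Lie}, the property of being zero or Fuchsian does not depend on the normal form chosen.

\section{Feedback Equivalence}

We first determine when canonical forms decide analytic equivalence. We then treat systems that are not given in triangular coordinates.

\subsection{Formal and Analytic Equivalence}

The linearization of a series $E(s,u_0,\dots,u_k)$ along $u\in sR_1$ is the operator $d_uE=\sum_j(\partial E/\partial u_j)[u]\,\theta^j$. It satisfies $d_u(\Theta E)=\theta\circ d_uE$.

For $\gamma_1=0$, let $\Phi_{i,\gamma}(s,u_0,\dots,u_i)$ be the coefficient of $x^\gamma$ in the series $\Phi_i$ of a normal form $f$. Put $\phi=s+s^Nu$. Differentiating $f^{\phi\circ(s+\varepsilon\xi)}=(f^\phi)^{s+\varepsilon\xi}$ at $\varepsilon=0$, for $\xi\in s^{N+1}R_1$, gives
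\begin{equation}\label{chain}
d_u\Phi_{i,\gamma}=L^{f^\phi}_{i,\gamma}\circ(s^N/\phi').
\end{equation}

We need three lemmas. The first is a case of Tougeron's implicit function theorem \cite{To}.

\begin{lemma}\label{ift}
Let $E(s,y,z)$ be a convergent vector with as many components as $z$. Let $(\hat y,\hat z)$, with entries in $sR_1$, be a solution of $E=0$ along which $\det\partial_zE\ne0$. Then there is a convergent family of solutions $(y,z)(s,c)$, vanishing at $s=0$ and with as many parameters $c$ as $y$ has entries, along which the determinant is nonzero. Moreover $(\hat y,\hat z)=(y,z)(s,\hat c)$ for some $\hat c$ with entries in $sR_1$. In particular, $\hat z$ converges if $y$ is absent.
\end{lemma}

\begin{proof}
Let the determinant have order $M-1$, and let $p,q$ be the truncations of $\hat y,\hat z$ at degree $2M$. Substitute $y=p+s^{2M}c$ and $z=q+s^Mw$. The determinant becomes $s^{M-1}$ times a unit. With $A=\partial_zE(s,p,q)$, we have $E=s^MAw+s^{2M}B(s,c,w)$ for a convergent $B$. So $E=0$ is equivalent to $w+s^MA^{-1}B=0$. The matrix $s^MA^{-1}$ is analytic and vanishes at $s=0$. The ordinary implicit function theorem gives a convergent $w(s,c)$, and its uniqueness statement also covers formal solutions.
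\end{proof}

\begin{lemma}\label{transfer}
Let $f$ be an analytic normal form with $L_f$ of order $r\ge1$. If $\phi\in s+s^2R_1$ and $\phi^*\Sigma_f$ converges, then $f^\phi$ converges.
\end{lemma}

\begin{proof}
Let $q\ge\nu$ bound the pole order of $\Sigma_f$; this bound is preserved by \eqref{law}. Take $N\ge\max(N_0,q+4)$. Replacing $f$ by its transform under the truncation of $\phi$ at degree $N$, we may assume $\phi=s+s^Nu$ with $u\in sR_1$. Write $\Sigma=\Sigma_f$.

For $\chi=s+s^Nw$ with $w\in sR_1$, define
\[
E[w]=\log\chi'+\int_s^{\chi}\Sigma\quad(r=1),\qquad E[w]=\chi^*\Sigma-\Sigma\quad(r=2,3).
\]
By the choice of $N$, these expressions come from a convergent series $E(s,u_0,\dots,u_r)$. For $r=1$, the derivative of $E[w]$ is $\chi^*\Sigma-\Sigma$. So $h=E[u]$ converges in every case. Direct differentiation and Proposition \ref{Lie} give
\begin{equation}\label{dE}
d_wE=L_{f^\chi}\circ(s^N/\chi').
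\end{equation}

Let $\mathbf E$ have the components $\Theta^j(E-h)$, $0\le j\le n-1-r$. Its Jacobian with respect to $u_r,\dots,u_{n-1}$ is triangular, with diagonal entries $s^{N-r}/\phi'$ along $u$.

By \eqref{chain} and \eqref{dE}, each $d_w\Phi_{i,\gamma}$ is a left multiple of $d_wE$ and has order at most $n-1$. It is therefore a $\K$-combination of the components of $d_w\mathbf E$. So the maximal minors of the Jacobian of $(\mathbf E,\Phi_{i,\gamma})$ with respect to $\mathbf u=(u_0,\dots,u_{n-1})$ vanish along every $w$. These minors are convergent series. For small $s\ne0$, the vectors $(w,\theta w,\dots,\theta^{n-1}w)(s)$ of small polynomials $w=\sum_{m=1}^nw_ms^m$ fill a neighborhood of zero. Hence the minors vanish identically.

Lemma \ref{ift} places $(u,\dots,\theta^{n-1}u)$ in a convergent family $\mathbf u(s,c)$ of solutions of $\mathbf E=0$. Along this family the Jacobian of $\mathbf E$ has full rank and annihilates $\partial_c\mathbf u$. By the vanishing of the minors, every $\Phi_{i,\gamma}(s,\mathbf u(s,c))$ is independent of $c$. Thus $f^\phi=f+\Phi(x,\mathbf u(s,0))$, which converges.
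\end{proof}

The next lemma is a real version of a phenomenon studied in \cite{BCT,Kl}. Its proof uses a polynomial-dependence argument going back to Ilyashenko and P\'erez-Marco \cite{PM}. It also uses the following theorem of Malgrange \cite{Ma}: \emph{a linear differential operator with convergent power series coefficients, whose monic multiple is not Fuchsian, maps some divergent power series to a convergent one.} For a real operator the series can be taken real, by separating real and imaginary parts.

\begin{lemma}\label{split}
Let $\Sigma$ be a convergent Laurent series with a pole of order $q>\nu$. There are $\phi_0,\phi_1\in s+s^2R_1$ such that $\phi_0^*\Sigma$ and $\phi_1^*\Sigma$ converge, but no convergent change of $s$ carries one to the other by \eqref{law}.
\end{lemma}

\begin{proof}
For $0\ne\omega\in\K$, put
\[
T(\omega)=\omega+\frac{\omega'}{\omega}\quad(\nu=1),\qquad T(\omega)=\omega+\frac{\omega''}{2\omega}-\frac58\Big(\frac{\omega'}\omega\Big)^2\quad(\nu=2).
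\]
In the second case $T(\omega)-\omega$ is the Schwarzian derivative of $\int\sqrt\omega$. The chain rule gives
\begin{equation}\label{nat}
T\big(\omega(\phi)\phi'^{\,\nu}\big)=\phi^*T(\omega).
\end{equation}
Since $T(\omega)-\omega$ has a pole of order at most $\nu$, any solution of $T(\omega)=\Sigma$ is $s^{-q}y$ with $y$ a unit of $R_1$. The equation becomes
\begin{equation}\label{rec}
y+s^{q-\nu}B(\theta y/y,\theta^2y/y)=s^q\Sigma
\end{equation}
for a polynomial $B$. It has exactly one solution, found recursively. By \eqref{nat}, whether this solution converges is unaffected by convergent changes of $s$.

Let $\omega$ be the solution for $\Sigma$, and let $\omega_0$ be its polar part. The linearization of $T$ at $\omega_0$ is $1+s^{q-\nu}\sum_{j\le\nu}b_j\theta^j$, with convergent $b_j\in R_1$ and $b_\nu(0)\ne0$. It is injective on $R_1$ and is not Fuchsian. So it maps some divergent $\zeta\in R_1$ to a convergent $h\in R_1$.

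For $t\in\R$, let $\omega^t=s^{-q}\sum_my_m(t)s^m$ solve $T(\omega^t)=T(\omega_0)+th$. The recursion \eqref{rec} stays in the ring $\R[[s,ts]]$, so $y_m$ is a polynomial of degree at most $m$. It also shows that $\omega^t$ has polar part $\omega_0$, and that $\partial_t\omega^t|_{t=0}=\zeta$.

Suppose every $\omega^t$ converged. By Baire's theorem, for some $K$ the bounds $|y_m(t)|\le K^{m+1}$ would hold for all $m$ on a common interval. Bernstein's growth inequality for polynomials would extend them, with a larger $K$, to the complex unit disc. Cauchy's estimate would then make $\zeta$ convergent. Hence some $\omega^t$ diverges; call it $\omega_1$. Both $T(\omega_0)$ and $T(\omega_1)$ converge, and no convergent change relates them.

It remains to reach them from $\Sigma$. Let $bs^{-q}$ be the leading term of $\omega$. For $m>q$ and $\phi=s+cs^m$,
\[
\omega(\phi)\phi'^{\,\nu}=\omega+cb(\nu m-q)s^{m-1-q}+\text{higher terms}.
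\]
Here $\nu m-q\ne0$, and $\omega_j-\omega\in R_1$. Successive substitutions therefore give $\phi_j$ with $\omega(\phi_j)\phi_j'^{\,\nu}=\omega_j$ for $j=0,1$. By \eqref{nat}, $\phi_j^*\Sigma=T(\omega_j)$.
\end{proof}

\begin{theorem}\label{T3}
Let $f$ be an analytic normal form of any type. The following are equivalent.

(a) Every analytic form that is formally equivalent to $f$ is analytically equivalent to $f$.

(b) The operator $L_f$ is zero or Fuchsian.
\end{theorem}

\begin{proof}
Suppose (b) fails. Then $L_f$ has positive order and $\Sigma_f$ has a pole of order greater than $\nu$. Take $\phi_0,\phi_1$ from Lemma \ref{split}. The forms $f^{\phi_0}$ and $f^{\phi_1}$ are formally equivalent to $f$, and they are analytic by Lemma \ref{transfer}. By Proposition \ref{Lie}, they are not analytically equivalent to each other. So (a) fails.

Now assume (b), and let $f=V^*g$ with $g$ analytic. After scaling $g$, we may take $V$ unipotent. Replace $g$ by $g^\chi$, where $\chi$ is the truncation of $V_1$ at degree $N=N_0$. By Theorem \ref{T1} this is an analytic change. Now $g$ is normal and
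\[
f=g^\phi,\qquad\phi=s+s^Nu,\quad u\in sR_1 .
\]
By Theorem \ref{T1} again, it suffices to show that $g=f$ or that $\phi$ converges.

\emph{Case 1: $L_f=0$.} Write $\phi^{-1}=\exp(\xi\,d/ds)$ with $\xi\in s^{N+1}R_1$. Then $\delta\xi=0$, so $\exp X^\xi$ fixes $f$. Its first component is $\phi^{-1}$, and hence $g=f^{\phi^{-1}}=f$.

\emph{Case 2: $L_f$ has positive order.} We have $\phi^*\Sigma_g=\Sigma_f$. Both $\Sigma_f$ and $\Sigma_g$ converge and have poles of order at most $\nu$. Put $\phi=s(1+y)$, so that
\[
\phi'=1+y+\theta y,\qquad s\phi''=(\theta^2+\theta)y,\qquad s^2\phi'''=(\theta^3-\theta)y .
\]
After multiplication by $s^\nu$, the equation expresses $\theta^{\nu+1}y$ as a convergent series in $s$ and $Y=(y,\dots,\theta^\nu y)$. Thus $\theta Y=H(s,Y)$ with $H$ convergent. Every formal solution without constant term of such a Briot--Bouquet system converges \cite[Ch.~V]{HS}. So $\phi$ converges.

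\emph{Case 3: $L_f=1$.} Call a convergent series $E(s,u_0,\dots,u_k)$ a \emph{relation} if $E[u]=0$. With $\Phi$ the series of Proposition \ref{fam} for $g$, the coefficients of the $x^\gamma$, $\gamma_1=0$, in $g_i+\Phi_i-f_i$ are relations. By \eqref{chain}, their linearizations generate the unit left ideal. Since $\Theta$ preserves relations, every operator is a $\K$-combination of linearizations of relations.

Choose a nonzero relation $E(s,u_0,\dots,u_m)$ with $m$ least. Its nonzero coefficients as a series in $u_m$ are not relations, so $E(s,u,\dots,\theta^{m-1}u,t)\ne0$. By Taylor's formula at $t=\theta^mu$, some derivative of $E$ in $u_m$ is not a relation. Replace $E$ by the derivative just before the first such one. Then $E$ is a relation and $d_uE$ has order exactly $m$.

Take $k\ge m$ so large that $1,\theta,\dots,\theta^{m-1}$ are combinations of linearizations of relations in $u_0,\dots,u_k$. The relations $E,\Theta E,\dots,\Theta^{k-m}E$ supply the orders $m,\dots,k$. So there are $k+1$ relations in $u_0,\dots,u_k$ with nonzero Jacobian determinant along $u$. By the last assertion of Lemma \ref{ift}, $u$ converges.
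\end{proof}

\begin{corollary}\label{C1}
Two analytic $p$-normal forms are analytically equivalent if and only if their canonical forms differ by a scaling.
\end{corollary}

\begin{proof}
By Theorems \ref{T1}--\ref{T3}, it suffices to verify (b) for an analytic form \eqref{pn}. By Fuchs' criterion, being Fuchsian means that all solutions have moderate growth, so this property passes to right factors. It is thus enough to show that either all $L^f_{i,\gamma}$ vanish, or one of them is Fuchsian after being made monic.

If some $\psi_{1j}\ne0$, then \eqref{first} provides such an operator, since $\psi_{1j}'/\psi_{1j}$ has at most a simple pole. Assume therefore that $f_1=c_1x_2^{p_1}$, and let $\xi\in s^{N+1}R_1$. Then $(\delta\xi)_1=0$. Also $(\delta\xi)_k=0$ whenever $p_k=1$, because in that case $x^{\bar\mu^k}=1$. If $p_2=\dots=p_{n-1}=1$, we get $L_f=0$.

Otherwise let $i\ge2$ be least with $p_i\ge2$, and put $X=X^\xi$. For $2\le k<i$, formula \eqref{br} gives $c_kX_{k+1}=\sum_{l\le k}f_l\partial_lX_k$. Starting from \eqref{first}, we find that $X_i$ is a combination of $\xi,\dots,\xi^{(i-1)}$ with polynomial coefficients. The last coefficient is a nonzero constant times $x_2^{1+(i-2)p_1}$.

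Now $(\delta\xi)_i$ is the remainder of $\sum_{k\le i}(X_k\partial_kf_i-f_k\partial_kX_i)$ on division by $a_i$, as polynomials in $x_{i+1}$ over $R_i$. In the dividend, the coefficient of $\xi^{(i)}$ is a nonzero constant times $x^\gamma=x_2^{1+(i-1)p_1}$. This monomial is its own remainder. So $L^f_{i,\gamma}$ has coefficients in $R_1$ and a nonzero constant leading coefficient, as required.
\end{proof}

\begin{example}
Formal and analytic equivalence already differ for the polynomial forms
\[
f=(x_1^2x_2,\ x_3^2+x_2^2),\qquad g=\big(x_1^2x_2,\ x_3^2+(1-x_1^2)x_2^2\big)
\]
with $n=3$. Suppose $g=V^*f$ and $V_1=\phi$. The first equation of \eqref{pull} gives $V_2=\kappa x_2$ with $\kappa=s^2\phi'/\phi^2$. The second is
\[
V_3^2+\kappa^2x_2^2=\kappa x_3^2+\big(s^2\kappa'+(1-s^2)\kappa\big)x_2^2 .
\]
Applying $\partial_3$ shows that $x_3$ divides $V_3$. Setting $x_3=0$ then shows that $y=1/\kappa$ solves $(1-s^2)y-s^2y'=1$. Its coefficients are
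\[
y_0=1,\qquad y_1=0,\qquad y_m=(m-1)y_{m-1}+y_{m-2}.
\]
Thus $y_m\ge(m-1)!$ for $m\ge2$, and every equivalence diverges.

A formal equivalence does exist. Since $y_1=0$, the equation $(1/\phi)'=-\kappa/s^2$ has no residue and can be solved, and we take $V_3=\sqrt\kappa\,x_3$. Appending integrators gives such a pair in every dimension $n\ge3$.
\end{example}

\subsection{Conditions in the Original Coordinates}

Consider a smooth system
\begin{equation}\label{sys}
\dot z=F(z)+G(z)v,\qquad z\in\R^n,\quad F(0)=0,
\end{equation}
that is locally feedback equivalent to a smooth system \eqref{tri}. This hypothesis is condition (i) of \cite[Theorems 10 and 11]{ZS}. Let $D^l$ be the distributions constructed from Lie brackets in \cite{CN,ZS}. In triangular coordinates $D^l=\operatorname{span}\{\partial_l,\dots,\partial_n\}$, and $D^{n+1}=0$.

An \emph{adapted frame} is any family of smooth vector fields $Z^l\in D^l$ with $Z^l(0)\notin D^{l+1}(0)$, $1\le l\le n$. No condition is imposed on their mutual brackets. Define functions $b_i$ and sets $S_i$ by
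\[
[Z^{i+1},F]\equiv b_iZ^i\pmod{D^{i+1}},\qquad S_i=\{\beta\in\N^{i+1}:(Z^\beta b_i)(0)\ne0\},
\]
where $Z^\beta=(Z^1)^{\beta_1}(Z^2)^{\beta_2}\cdots$ acts on functions by Lie derivatives.

\begin{theorem}\label{T4}
Let \eqref{sys} be equivalent to the smooth system \eqref{tri}, and take any adapted frame. Then $\mathcal E_{i+1}(f_i)$ is the set of $\preceq$-minimal elements of $S_i$, translated by $e_{i+1}$. If $S_i\ne\emptyset$, its lexicographically least element is $\alpha^i-e_{i+1}$.
\end{theorem}

\begin{proof}
In triangular coordinates $Z^l=\sum_{k\ge l}Z^l_k\partial_k$ with $Z^l_l(0)\ne0$. Hence $b_i=ha_i$, where $h=Z^{i+1}_{i+1}/Z^i_i$ and $h(0)\ne0$.

Expand $Z^\beta(ha_i)$ by the Leibniz rule. Each factor $Z^l$ either differentiates $h$ or a coefficient of the frame, or applies some $\partial_k$ with $k\ge l$ to $a_i$. Since $a_i$ depends only on $x_1,\dots,x_{i+1}$, it follows from \eqref{order} that
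\[
(Z^\beta b_i)(0)=\sum_{\gamma\in\N^{i+1},\ \gamma\preceq\beta}c_{\beta\gamma}\,\partial^\gamma a_i(0).
\]
The exponent $\gamma=\beta$ occurs only when every factor $Z^l$ applies $\partial_l$ to $a_i$. So $c_{\beta\beta}=h(0)\prod_lZ^l_l(0)^{\beta_l}\ne0$.

Thus every element of $S_i$ lies above an exponent of $a_i$, and every minimal exponent of $a_i$ belongs to $S_i$. The two sets therefore have the same minimal elements. The lexicographic order refines $\preceq$, so they also have the same least element. Translation by $e_{i+1}$ turns the exponents of $a_i$ into those exponents of $f_i$ that contain $x_{i+1}$.
\end{proof}

The same frame determines the formal class, and not only the type.

\begin{corollary}
Under the hypotheses of Theorem \ref{T4}, suppose that all $S_i$ are nonempty. The substitution
\begin{equation}\label{lie}
z_j=\sum_{\beta\in\N^n}\frac{x^\beta}{\beta!}\,(Z^\beta z_j)(0),\qquad 1\le j\le n,
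\end{equation}
followed by a feedback, turns the Taylor series of \eqref{sys} into a form $\tilde f$. The system is formally equivalent to a given normal form $g$ if and only if the canonical forms of $\tilde f$ and $g$ differ by a scaling. If $F$, $G$, the frame and $g$ are analytic, and $L_g$ is zero or Fuchsian, the same condition characterizes analytic equivalence.
\end{corollary}

\begin{proof}
Formula \eqref{lie} is the Taylor series of $\Psi(x)=\exp(x_nZ^n)\circ\dots\circ\exp(x_1Z^1)(0)$, and it converges for an analytic frame. Let $y$ be triangular coordinates. The flows of the $Z^l$ with $l>j$ preserve $y_j$. So $y_j\circ\Psi$ depends only on $x_1,\dots,x_j$, and $\partial_j(y_j\circ\Psi)(0)\ne0$. Hence $x$ is again a system of triangular coordinates. Theorem \ref{T4} shows that $\tilde f$ is a form, and Theorems \ref{T2} and \ref{T3} apply.
\end{proof}

\section{Conclusion}

The types of \cite{ZS} have been refined to a complete formal classification of single-input lower triangular forms at an equilibrium. An analytic form is determined analytically by its canonical form exactly when its characteristic operator is zero or Fuchsian, and this covers all analytic $p$-normal forms. Three matters are not settled here: the convergence of the canonical form itself (as opposed to the normal form), the list of analytic classes inside a non-Fuchsian formal class, and the smooth classification beyond Taylor series.

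\end{document}
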